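# THE APPROXIMATION THRESHOLD OF SET COVER UNDER CONSTANT NOISE AND A SMOOTHED TRICHOTOMY FOR CLUSTER IN-BETWEENNESS, ASSUMING RANDOMIZED ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster in-betweenness asks whether a target can be assembled, coordinate by coordinate, from a budgeted selection of cluster members. The problem contains Set Cover, and its worst-case complexity was recently classified. We determine how much of this hardness remains when the data are arbitrary but every symbol is subject to independent noise of a fixed rate.

Our main result is a sharp approximation threshold. Suppose each incidence of a set system with polynomially many sets is flipped with a fixed probability $f\in(0,1/2)$, and put

$$\rho_f=\max_{0\le x\le 1}\frac{x\ln f+(1-x)\ln(1-f)}{\ln\big(xf+(1-x)(1-f)\big)} .$$

Every ratio above $\rho_f$ is achievable in polynomial time with high probability. Under the randomized Exponential Time Hypothesis (ETH), every ratio below $\rho_f$ requires time $n^{(\log n)^{1-o(1)}}$ on inputs of length $n$, while time $n^{O(\log n)}$ suffices for an exact solution. The same threshold holds for Dominating Set, and an analogous one for in-betweenness over every fixed alphabet. We also classify exact in-betweenness under noise in all 32 parameter regimes: 20 are polynomial, 4 are quasi-polynomial and, under randomized ETH, not polynomial, and 8 remain NP-hard under randomized reductions.

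## 1 INTRODUCTION

**In-betweenness as a covering problem.** An in-between instance shares traits with several clusters without being typical of any (Kazempour et al. (2024)). Anonymous (2027) formalize this for symbolic data as INBETWEEN-DECISION: select a bounded number of members from each cluster so that every symbol of the target is supplied in its position. They study five parameters: alphabet size $\sigma$, dimensionality $\delta$, number of clusters $\nu$, cluster size $\xi$ and target size $\tau$. The problem is polynomial when $\{\sigma,\delta\}$, $\{\nu,\xi\}$ or $\{\delta,\tau\}$ is bounded, and NP-complete otherwise.

**Why noise? On the reach of worst-case hardness.** That dichotomy is meant to tell practitioners when reconstruction is feasible. Its authors caution that worst-case hardness need not carry over to real data, and they leave approximation, noise and average-case behaviour open. Uniformly random data would be a poor substitute, since they have no cluster structure. Smoothed analysis (Spielman & Teng (2004)) retains arbitrary structure and adds only the random errors that sequencing or measurement would introduce.

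**From exact gadgets to a robust question.** We therefore ask:

> *If an adversary chooses the clusters and every symbol then mutates with a fixed probability, when can a reconstruction be found efficiently? When it cannot, by what factor must the budgets grow?*

Without noise and with one cluster, the factor is $\ln m$ for $m$ symbols to be covered (Feige (1998); Dinur & Steurer (2014)). Over a fixed alphabet, noise replaces it by a constant, which we determine exactly.

**Contributions.** Fix a mutation rate $\varepsilon\in(0,1)$.

- **An algorithm.** For every fixed alphabet there is an explicit constant $\rho$ with the following property. For each $r>\rho$, a polynomial-time algorithm reconstructs the target of a yes-instance with high probability, using $r$ times each budget (rounded up) and $O(\log\log n)$ further members. It sees only the mutated data.
- **A matching lower bound.** Under randomized ETH, no factor below $\rho$ is achievable in time $n^{(\log n)^{1-c}}$ for any $c>0$, even with access to the unmutated data. The two results also give the thresholds for smoothed Set Cover and Dominating Set (Theorem 11).
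- **A trichotomy.** Of the 15 NP-complete regimes, three become polynomial, four become quasi-polynomial, and eight stay NP-hard under randomized reductions (Theorem 12).

**Scope.** The mutation rate is a rational constant, and the degrees of our polynomials depend on it and on $r$. Noise acts on cluster members, while targets and budgets stay as given. We make no claim about practical running times.

**Example 1 (A fragile DNA witness).** *Let $\Sigma=\{A,C,G,T\}$ and resample each symbol with probability $0.1$. A symbol that matched the target now misses it with probability $a=0.075$. Any other symbol misses it with probability $b=0.975$. The members $ACTT$ and $GGTA$ cover the target $ACTA$, and they still do after mutation with probability $(1-ab)^3(1-a^2)\approx0.79$. If all three strings are repeated 50 times, this probability drops below $10^{-5}$. Long targets therefore need redundant witnesses.*

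**Example 2 (The value of coordination).** *Take six members. If exactly one of them carries the target's symbol in each position, then a position is missed after mutation with probability $ab^5\approx0.066$. If each carries it independently with probability $1/6$, the miss probability is $0.825^6\approx0.315$. The logarithms differ by a factor of about $2.35$, which is the value of $\rho$ for these parameters. Roughly speaking, an efficient algorithm can match the best independent mixture of members, but cannot find coordinated ones.*

## 2 RELATED WORK

Table 1 places the threshold between the two classical input models. We know of no earlier determination of the approximability of Set Cover under random flips.

**Worst-Case and Random Covering.** The greedy algorithm achieves ratio $1+\ln m$ on $m$ elements (Johnson (1974)), and $(1-c)\ln m$ is NP-hard (Dinur & Steurer (2014), following Feige (1998)). Barman et al. (2021) obtain tight ratios for concave coverage objectives, also by comparing a coordinated count with an independent one. Their objective is an average over elements, whereas ours is governed by exponentially rare misses. For independent incidences of constant density, simple heuristics are asymptotically optimal (Vercellis (1984)). Dominating Set on dense random graphs can be solved in expected quasi-polynomial time (Song (2015)).

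**Smoothed Complexity.** Beier & Vöcking (2006) characterize smoothed tractability when numerical coefficients are perturbed. For discrete noise, Manthey & Plociennik (2013) study the approximation of independent sets, and Bennett et al. (2019) show that several problems stay hard under random deletions. Boodaghians et al. (2020) prove hardness of Nash equilibria under constant noise. Rubinstein & Zhao (2021) perturb the budget of a submodular problem instead of its data.

**Techniques.** Our lower bound uses Feige's idea of attaching one partition to each label, applied to the label cover instances of Moshkovitz & Raz (2010). Merging variables into large blocks follows Aaronson et al. (2014) and Cohen-Addad et al. (2019). The algorithm takes steps in the style of Frank & Wolfe (1956) on a potential derived from randomized rounding, as in Young (1995). We add a branching rule that keeps the potential independent of the noise on the undiscovered part of a witness.

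Table 1: Set Cover with $m$ elements, polynomially many sets and input length $n$. The lower bounds in the last row assume randomized ETH.

| Input model | Polynomial-time ratio | Exact solution |
|---|---|---|
| Worst case | $(1\pm o(1))\ln m$, unless P = NP | NP-hard |
| Independent incidences, constant density | $1+o(1)$ | at most $n^{O(\log n)}$ |
| **Worst case with flip rate $f$ (this work)** | **threshold $\rho_f$** | $n^{(\log n)^{1\pm o(1)}}$ |

## 3 FORMAL INVESTIGATION OF THE SMOOTHED INBETWEEN-DECISION PROBLEM

An instance consists of an explicitly listed alphabet $\Sigma$ of size $\sigma\ge2$, clusters $A_1,\dots,A_\nu$ of vectors in $\Sigma^\delta$, budgets $k_1,\dots,k_\nu$, and a target set $I\subseteq\Sigma^\delta$. Clusters are lists, so different members may carry the same vector. We put $\xi=\max_c|A_c|$ and $\tau=|I|$, and assume $1\le k_c\le|A_c|$ without loss of generality.

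A *requirement* is a pair $(\ell,\alpha)$ such that some target has symbol $\alpha$ in coordinate $\ell$. A member *meets* the requirement if it has $\alpha$ in coordinate $\ell$, and *misses* it otherwise. A *cover* is a set of members that together meet all requirements. A *witness* is a cover with at most $k_c$ members from each $A_c$. We write $N$ for the number of members, $m$ for the number of requirements, $K=\sum_ck_c$, and $n\ge N,m$ for the input length.

[`Smoothed-Inbetween`] An adversary chooses an instance. Every entry of every member is then independently, with probability $\varepsilon$, replaced by a uniformly random symbol of $\Sigma$. Given the mutated instance, does it have a witness?

For $r\ge1$, the *$r$-gap problem* asks to accept if there is a witness and to reject if there is no cover of size at most $rK$. For $P\subseteq\{\sigma,\delta,\nu,\xi,\tau\}$, the problem $P$-`Smoothed-Inbetween` bounds the parameters in $P$ by constants. Our algorithms allow any such constants. Our lower bounds need only $\sigma=2$, $\delta=3$, $\nu=1$, $\xi=2$ and $\tau=1$ for whichever parameters are bounded.

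A problem is *smoothed polynomial* if some algorithm, given the mutated instance and $\varphi\in(0,1/2)$, runs in time $\mathrm{poly}(n/\varphi)$, never answers wrongly, and for every original instance gives up with probability at most $\varphi$. It is *smoothed quasi-polynomial* if this holds with time $\exp(O(\log^2(n/\varphi)))$.

Our lower bounds apply to a weaker notion. An algorithm *solves* a problem if, for every original instance, it is correct with probability at least $2/3$ over the mutation and its own coins.

Let $Y_{ij}=1$ if the mutated member $i$ misses requirement $j$, and $Y_{ij}=0$ otherwise. Its mean $q_{ij}$ equals

$$a=\varepsilon(1-1/\sigma)\qquad\text{or}\qquad b=1-\varepsilon/\sigma,$$

according to whether the original member met or missed $j$. Note that $0<a<b<1$. Let $L$ be the affine function with $L(a)=\ln(1/a)$ and $L(b)=\ln(1/b)$, and define

$$\rho=\max_{a\le\theta\le b}\frac{L(\theta)}{\ln(1/\theta)} .$$

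Strict convexity of $\ln(1/\theta)$ gives $\rho>1$. This constant is the exponent that reverses the inequality of arithmetic and geometric means on $[a,b]$.

**Lemma 3.** *If $q_1,\dots,q_u\in[a,b]$ have mean $\bar q$, then $\bar q^{\,\rho u}\le q_1\cdots q_u$.*

Indeed, convexity gives $\sum_i\ln(1/q_i)\le\sum_iL(q_i)=uL(\bar q)\le\rho u\ln(1/\bar q)$.

### 3.1 Hardness Boundary

All reductions construct the original instance themselves. The bounds therefore hold even for algorithms that are also given the unmutated data.

**Proposition 4.** *Fix $\sigma\ge2$, $\varepsilon\in(0,1)$, $1\le r<\rho$ and $c\in(0,1)$. Under randomized ETH, no algorithm solves the $r$-gap problem in time $\exp(O(\log^{2-c}n))$, even when $\nu=\tau=1$, $N\le m^{O(1)}$ and $K=\Theta(\log n)$.*

We split the left vertices of a label cover instance into $K$ blocks and create one member for each labelling of each block. Every coordinate arranges almost all blocks into small random groups. Members with consistent labels are coordinated within a group, as in Example 2, and members with inconsistent labels behave independently. With a small probability a group supplies no symbol at all. This limits what a selection can gain by concentrating on a few blocks. See Appendix A.2.1 for the full proof.

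**Remark 5.** *The blocks may be distributed over any fixed number of clusters, each with budget equal to its number of blocks. Yes-instances keep their witness, and no-instances have no cover of size $rK$ at all. The bound thus also holds when several clusters contribute.*

Over large alphabets, a mutation almost never creates a match. NP-hardness then survives in three maximal regimes.

**Proposition 6.** *Let $P\subseteq\{\delta,\nu\}$ or $P\subseteq\{\nu,\tau\}$. If $P$-*`Smoothed-Inbetween` *can be solved in polynomial time, then* NP $\subseteq$ BPP.

Here it suffices to repeat every member so often that one copy keeps its useful entries (Appendix A.2.2).

**Proposition 7.** *The same holds for $P\subseteq\{\xi,\tau\}$.*

Bounded clusters leave no room for such copies. Instead, we encode a cut so that its size determines the miss probability of a coordinate, and we amplify the inapproximability gap of Max-Cut (Appendix A.2.3).

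### 3.2 Tractable Cases

**Proposition 8.** *Fix $\sigma\ge2$, $\varepsilon\in(0,1)$ and $r>\rho$. There is a deterministic polynomial-time algorithm such that, for every original instance, the following holds with probability $1-O(1/n)$. If the mutated instance has a witness, the algorithm returns a cover consisting of at most $\lceil rk_c\rceil$ members of each $A_c$ and $O(\log\log n)$ further members.*

The algorithm maintains a distribution over members for each unit of budget. A potential bounds the expected number of requirements that sampling from these distributions would miss. As long as the potential is large, Lemma 3 shows that moving some weight towards a member of the witness decreases it.

This argument needs the noise on the witness to be independent of the potential, which fails once weight has been placed on the witness. We therefore branch at every step. A member that improves the potential is either selected outright or given some weight. On the branch that selects exactly the members of the witness, independence is preserved. The search tree has depth $O(\log n)$ and can be explored completely. See Appendix A.3.1 for the full proof.

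**Proposition 9.** *If $\sigma\in P$, then $P$-*`Smoothed-Inbetween` *is smoothed quasi-polynomial. If $\{\sigma,\xi\}\subseteq P$, it is smoothed polynomial.*

*Proof.* If $K\ge\ln(n/\varphi)/\ln(1/b)$, test the first $k_c$ members of each cluster and give up if they do not form a cover. This has probability at most $mb^K\le\varphi$. Otherwise $K=O(\log(n/\varphi))$, and we enumerate the at most $\xi^K\le n^K$ selections that exhaust the budgets. □

**Proposition 10.** *If $\{\delta,\xi\}\subseteq P$, then $P$-*`Smoothed-Inbetween` *is smoothed polynomial.*

Here the alphabet is unbounded. If many requirements have few suppliers, one of them probably loses all of its suppliers, and the answer is no. Otherwise, a matching between requirements and clusters settles everything except components of logarithmic size. See Appendix A.3.2.

We can now state the two main results. In *smoothed Set Cover*, each incidence of an arbitrary set system is flipped independently with probability $f$. This is the case $\sigma=2$, $\varepsilon=2f$, $\nu=\tau=1$, in which $a=f$, $b=1-f$ and $\rho=\rho_f$. In *smoothed Dominating Set*, the adjacency of each pair of vertices of an arbitrary graph is flipped independently with probability $f$. The optimum always refers to the perturbed instance.

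**Theorem 11 (Threshold).** *Fix a rational $f\in(0,1/2)$. Consider smoothed Dominating Set, or smoothed Set Cover with $m$ elements and at most $\exp(m^{o(1)})$ sets.*

1. *For every $r>\rho_f$, there is a polynomial-time algorithm that, with probability $1-o(1)$, returns an $r$-approximate solution whenever a solution exists.*
2. *Under randomized ETH, for every $1\le r<\rho_f$ and $c\in(0,1)$, no algorithm does so with probability $2/3$ in time $\exp(O(\log^{2-c}n))$. For Set Cover this holds already with polynomially many sets.*

Appendix A.4 derives the theorem from Propositions 4 and 8. For illustration, $\rho_{0.25}\approx1.22$, $\rho_{0.1}\approx1.84$ and $\rho_{0.01}\approx4.11$. As $f\to0$, we have $\rho_f=(1+o(1))\ln(1/f)$ (Appendix A.1). So $1/f$ takes the place of the number of elements in the classical threshold.

**Theorem 12 (Trichotomy).** *Fix a rational $\varepsilon\in(0,1)$ and let $P\subseteq\{\sigma,\delta,\nu,\xi,\tau\}$.*

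1. *If $P$ contains one of $\{\sigma,\delta\}$, $\{\nu,\xi\}$, $\{\delta,\tau\}$, $\{\sigma,\xi\}$, $\{\delta,\xi\}$, then $P$-*`Smoothed-Inbetween` *is smoothed polynomial.*
2. *Otherwise, if $\sigma\in P$, it is smoothed quasi-polynomial. Under randomized ETH, it cannot be solved in time $\exp(O(\log^{2-c}n))$ for any $c>0$.*
3. *In all other cases, it cannot be solved in polynomial time unless* NP $\subseteq$ BPP.

*Proof.* The first three pairs are polynomial in the worst case (Anonymous (2027), Propositions 12–14). The other two are covered by Propositions 9 and 10. A set containing none of the five pairs lies in $\{\delta,\nu\}$ if it contains $\delta$, in $\{\xi,\tau\}$ if it contains $\xi$, and in $\{\sigma,\nu,\tau\}$ otherwise. Part 2 thus follows from Proposition 9 and Proposition 4 with $r=1$. Part 3 follows from Propositions 6 and 7. □

Table 2: The 15 regimes that are NP-complete without noise.

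| Complexity under noise | Bounded parameters |
|---|---|
| Polynomial | $\{\sigma,\xi\}$, $\{\sigma,\xi,\tau\}$, $\{\delta,\xi\}$ |
| Quasi-polynomial | $\{\sigma\}$, $\{\sigma,\nu\}$, $\{\sigma,\tau\}$, $\{\sigma,\nu,\tau\}$ |
| NP-hard (randomized reductions) | $\emptyset$, $\{\nu\}$, $\{\tau\}$, $\{\nu,\tau\}$, $\{\xi\}$, $\{\xi,\tau\}$, $\{\delta\}$, $\{\delta,\nu\}$ |

## 4 CONCLUSION

Over a fixed alphabet, any constant amount of noise reduces the cost of efficient reconstruction from a logarithmic factor to the constant $\rho$, up to an additive $O(\log\log n)$. Under randomized ETH, improving on $\rho$ is almost as expensive as solving the problem exactly. Noise also adds two tractable parameter pairs to the three known ones.

We have not treated mutation rates that vanish with the input size, or errors that are correlated across coordinates. It also remains open whether ratios near $\rho$ can be reached by a polynomial whose degree does not depend on the ratio.

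## AI USE STATEMENT

The results, proofs and text of this paper were produced by a generative AI system. They have not been machine-checked or refereed.

## REPRODUCIBILITY STATEMENT

Every result is proved in Section 3 or in the appendix. Appendix A.1 states the external results that the appendix relies on.

## A ADDITIONAL CONTENT FOR SECTION 3

### A.1 Preliminary Results and Notes

*Randomized ETH* states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. By the sparsification lemma (Impagliazzo et al. (2001)), it excludes time $2^{o(M)}$ for formulas with $M$ clauses. We also use the following results.

**(T1)** (Moshkovitz & Raz (2010).) A *label cover* instance is a bipartite graph $(X,V,E)$ with label sets $\Sigma_X,\Sigma_V$ and a map $\pi_e:\Sigma_X\to\Sigma_V$ for each edge. A labelling satisfies $e=(x,v)$ if $\pi_e$ sends the label of $x$ to that of $v$. For every constant $s>0$, a 3-CNF formula with $M$ clauses can be transformed in polynomial time into a biregular instance of size $M^{1+o(1)}$ with label sets of constant size. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than an $s$-fraction of them.

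**(T2)** (Håstad (2001).) There are constants $0<c_0<c_1\le1$ for which it is NP-hard to distinguish graphs with a cut containing at least a $c_1$-fraction of the edges from graphs in which every cut contains at most a $c_0$-fraction.

**(T3)** (Dubhashi & Ranjan (1998).) Throw balls independently into bins, each ball with its own distribution. For any set $J$ of bins, $\Pr[\text{no bin of }J\text{ is empty}]\le\prod_{j\in J}\Pr[j\text{ is not empty}]$.

For the asymptotics of $\rho_f$, note that $L$ has slope $-s_f$, where $s_f=\ln(b/a)/(b-a)=(1+o(1))\ln(1/f)$. On $[a,b]$ we have $L(\theta)\le\ln(1/b)+s_f(1-\theta)\le(1+s_f)\ln(1/\theta)$. The choice $\theta=1-\sqrt f$ gives a ratio of at least $(1-o(1))s_f$.

### A.2 Hardness Results

#### A.2.1 Proof of Proposition 4

*Proof.* (Constants) Since $r<\rho$, there are integers $0<h<g$ such that $\theta=\frac hga+(1-\frac hg)b$ satisfies $L(\theta)>r\ln(1/\theta)$. Multiply $h$ and $g$ by a large common factor and choose $\zeta\in(0,1/2)$ small, so that

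$$c_*:=(1-\zeta)\Big(L(\theta)-\frac{\ln4}{g}\Big)-\zeta L(\theta)-r\ln\frac1\theta>0 .$$

Put $\mu=a^hb^{g-h}=e^{-gL(\theta)}$, and note that $4\mu<1$. Further, put

$$\omega=\tfrac12(\zeta/2)^g,\qquad D=\lceil g^2/\omega\rceil,\qquad B=\lceil2rg/\zeta\rceil,\qquad s=\frac{\zeta\omega}{2g^2B^2}.$$

(Blocks) Apply (T1) with soundness $s$ to a formula with $M$ clauses. Replace every left vertex by $D$ copies with the same neighbours and maps. This preserves biregularity and the optimal fraction of satisfied edges. Let $X$ now denote the new left side. We may assume that $|X|$ is large, since otherwise exhaustive search decides the instance.

Let $K=\lceil C\sqrt{|X|}\rceil$ for a constant $C\ge1$. List $X$ with the copies of each vertex consecutive, and deal the vertices cyclically into $K$ blocks. Each block has between $|X|/(2K)$ and $\lceil|X|/K\rceil$ vertices, and the copies of a vertex lie in distinct blocks.

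The single cluster has one member for each block and each labelling of that block. Its budget is $K$. Thus $N\le K|\Sigma_X|^{\lceil|X|/K\rceil}=2^{O(K)}$. For use in Appendix A.4, we take $C$ so large that $Na^K\to0$.

(Stars) A *star* consists of a uniformly random $v\in V$ and $g$ independent uniformly random edges $e_1,\dots,e_g$ at $v$, with left endpoints $x_1,\dots,x_g$.

Let $J$ be any set of at least $\zeta K$ blocks. These blocks contain at least a $\zeta/2$-fraction of $X$. By biregularity and Jensen's inequality, they contain all of $x_1,\dots,x_g$ with probability at least $(\zeta/2)^g=2\omega$. Two given endpoints share a block with probability at most $1/D$, because each is a uniformly random copy of its original vertex. Hence

$$\Pr[x_1,\dots,x_g\text{ lie in }g\text{ distinct blocks of }J]\ge\omega. \tag{1}$$

(Coordinates) Let $R=\lfloor(1-\zeta)K/g\rfloor$ and $m=\lceil(4\mu)^{-R}\rceil$. The target is the all-one vector of length $m$. Each coordinate is generated independently as follows.

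1. Draw $R$ stars in succession, each conditioned on using $g$ distinct blocks that no earlier star used. At least $\zeta K$ blocks are always unused, so (1) applies.
2. Declare each star *void* independently with probability $\mu$.
3. For each star that is not void and each $\lambda\in\Sigma_V$, draw an independent uniformly random $h$-subset $Q_\lambda\subseteq[g]$. A member from the block of $x_t$, with labelling $\psi$, receives the symbol $1$ if $t\in Q_\lambda$ for its *projected label* $\lambda=\pi_{e_t}(\psi(x_t))$.
4. All other entries are $0$.

After mutation, the coordinates are still independent and identically distributed. The probabilities below are over both the construction and the mutation.

($\Rightarrow$) Suppose a labelling satisfies all edges, and select its restrictions to the $K$ blocks. In a star that is not void, the $g$ selected members have the same projected label, so exactly $h$ of them receive a $1$. Given the stars, the selected members of one star thus all miss the coordinate with probability $(1-\mu)\mu+\mu b^g\le2\mu$, independently across stars. The selection fails to be a witness with probability at most $m(2\mu)^R\le2^{1-R}$.

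($\Leftarrow$) Suppose no labelling satisfies more than an $s$-fraction of the edges. Fix a set $S$ of at most $rK$ members. Call a block *heavy* if more than $B$ members of $S$ come from it. There are at most $rK/B\le\zeta K/(2g)$ heavy blocks. For $x$ outside the heavy blocks, let $\mathcal L(x)$ be the set of labels that members of $S$ assign to $x$. For $x$ in a heavy block, let $\mathcal L(x)=\emptyset$.

A star *collides* if $\pi_{e_t}(\mathcal L(x_t))$ and $\pi_{e_{t'}}(\mathcal L(x_{t'}))$ intersect for some $t\ne t'$. To bound the probability of this, consider a random labelling. Each $x$ takes a uniform label from $\mathcal L(x)$. Each $v$ independently picks a uniform edge $e'=(x',v)$ and takes the image under $\pi_{e'}$ of a uniform label from $\mathcal L(x')$. Empty lists yield arbitrary labels.

The expected fraction of satisfied edges is at least $B^{-2}$ times the probability that two given positions of a star have intersecting projected lists. An unconditioned star therefore collides with probability at most $g^2B^2s$. By (1), each star in step 1 collides with probability at most $g^2B^2s/\omega=\zeta/2$.

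Call a star *bad* if it collides or uses a heavy block, and let $Z$ count the bad stars of a coordinate. The stars use disjoint blocks, so

$$\mathbb EZ\le\frac{\zeta K}{2g}+\frac{\zeta R}{2}\le\frac{\zeta K}g .$$

Condition on the stars. The probability that $S$ misses the coordinate factorizes over the stars and the unused blocks. A member from an unused block contributes $b\ge\theta$. Now consider a star whose blocks contain $w$ members of $S$.

- In every case the star contributes at least $\mu b^w\ge\mu\theta^w$, through the event that it is void.
- If the star is not bad, it contributes at least $\theta^w$. This is clear conditional on its being void. Otherwise, group the $w$ members by projected label. The members of a class all come from one block and receive the same symbol, and different classes use independent sets $Q_\lambda$. A class of size $w'$ contributes $\frac hga^{w'}+(1-\frac hg)b^{w'}\ge\theta^{w'}$ by convexity.

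By Jensen's inequality, $S$ therefore misses a coordinate with probability at least

$$\theta^{|S|}\,\mathbb E\mu^Z\ge\theta^{|S|}e^{-\zeta KL(\theta)}. \tag{2}$$

We have $|S|\le rK$ and $m\ge4\mu\exp\big((1-\zeta)K(L(\theta)-\ln4/g)\big)$. So $S$ is a cover with probability at most $\exp(-4\mu e^{c_*K})$. There are $2^{O(K^2)}$ choices of $S$, so with probability $1-o(1)$ none of them is a cover.

(Runtime) The instance has $m=2^{\Theta(K)}$ and $n=2^{\Theta(K)}$, and it can be sampled in time $2^{O(K)}$, where $K\le M^{1/2+o(1)}$. An algorithm as in the statement would decide satisfiability with probability $2/3-o(1)$ in time $\exp(O(K^{2-c}))=2^{o(M)}$. This contradicts randomized ETH. □

#### A.2.2 Proof of Proposition 6

*Proof.* We reduce from 3-Dimensional Matching (Karp (1972)): given $M$ triples in $[t]^3$, do some $t$ of them cover every value in all three positions? We use one cluster with budget $t$.

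For $\{\delta,\nu\}$, the members are the triples and $I=\{(i,i,i):i\in[t]\}$. For $\{\nu,\tau\}$, the members are the incidence vectors of the triples in $\{0,1\}^{3t}$, and the target is the all-one vector. In both cases, repeat each member $\lceil(1-\varepsilon)^{-3}\ln(100M)\rceil$ times. Pad the alphabet until its size is $100t$ times the total number of entries.

With probability at least $0.99$, no replaced entry receives a symbol that occurs in the target. Every member then meets a subset of the requirements it met originally. With probability at least $0.99$, every triple has a copy in which none of the three entries that meet requirements is replaced. When both events hold, a witness exists exactly if a matching does. A solver thus decides the matching instance with probability at least $2/3-0.02>1/2$. □

#### A.2.3 Proof of Proposition 7

*Proof.* Let $G=(V,E)$ be an instance of (T2), and define

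$$\psi(x)=x\varepsilon+(1-x)\frac{1+\varepsilon^2}2 .$$

This function is strictly decreasing, so $y_1=\psi(c_1)<y_0=\psi(c_0)$. Choose $R=\Theta(\log|V|)$ with $(y_0/y_1)^{R/2}\ge|V|^2$, and let $m=\lceil(y_0y_1)^{-R/2}\rceil$. This is polynomial in $|V|$.

For each $t\in[R]$ and $v\in V$, create a cluster with members $(t,v,0)$ and $(t,v,1)$ and budget $1$. The target is the all-one vector of length $m$. Independently for each coordinate and each $t$, draw a uniform edge $uv$ and a uniform bit $\beta$, and give the symbol $1$ to $(t,u,\beta)$ and $(t,v,\beta)$. All other entries are $0$.

Pad the alphabet to $100$ times the number of entries. Except with probability $0.01$, the mutation then has the same effect as an ideal one that erases each $1$ independently with probability $\varepsilon$ and creates none. We analyse the ideal mutation.

It suffices to consider selections with one member per cluster. Such a selection describes $R$ cuts, containing fractions $x_1,\dots,x_R$ of the edges. A cut edge gives the selection exactly one $1$. An uncut edge gives it two or none, with equal probability. The selection therefore misses each coordinate independently with probability $\prod_t\psi(x_t)$.

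($\Rightarrow$) If some cut has fraction at least $c_1$, use it for every $t$. The selection fails with probability at most $my_1^R\le2/|V|^2$.

($\Leftarrow$) If all cuts have fraction at most $c_0$, a witness exists with probability at most $2^{R|V|}\exp(-my_0^R)\le2^{R|V|}e^{-|V|^2}=o(1)$.

A solver thus distinguishes the two cases with probability at least $2/3-0.01-o(1)$. □

### A.3 Algorithmic Results

#### A.3.1 Proof of Proposition 8

*Proof.* (Constants) By decreasing $r$, we may assume that it is rational. Put $\omega=b^{1-\rho/r}<1$. Choose rationals $\kappa,\beta>0$ with

$$(1+2\kappa)\omega\le1-3\kappa,\qquad\beta\le\kappa a,$$

and put $\gamma=\kappa\beta^2/r^2$, $\Gamma=\lceil\ln^3n\rceil$ and $C_0=16/(1-b)$.

If $K\ge C_0\ln n$, the first $k_c$ members of each cluster form a witness except with probability $mb^K\le1/n$. If $N\le C_0\ln n$, we use exhaustive search. So assume $K<C_0\ln n<N$.

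(States) Create $k_c$ *slots* for each cluster $A_c$. Add a dummy member $\bot$ that misses every requirement, and write $y_{ij}=\max(\beta,Y_{ij})$. A *state* consists of

- a set $H$ of committed members,
- a set $T$ of open slots, and
- for each $t\in T$, a distribution $x^t$ on the cluster of $t$ together with $\bot$.

Let $U$ be the set of requirements missed by all members of $H$. Put $u=|T|$, $p=\lfloor ru\rfloor\ge u$, and

$$z^t_j=\mathbb E_{i\sim x^t}\,y_{ij},\qquad z_j=\frac1u\sum_{t\in T}z_j^t\in[\beta,1],\qquad F=\sum_{j\in U}z_j^{\,p}.$$

If $u=0$, put $F=|U|$. Initially $H=\emptyset$, all slots are open, and every $x^t$ is concentrated on $\bot$, so $F=m$.

For an open slot $t$ and a member $i\notin H$ of its cluster, there are two moves. The move *shift*$(t,i)$ replaces $x^t$ by $(1-\gamma)x^t+\gamma\mathbf 1_i$. The move *commit*$(t,i)$ adds $i$ to $H$ and closes $t$.

(Search) A state is *final* if $F\le\Gamma/\beta$. In any other state, take the first pair $(t,i)$ whose shift would reduce $F$ to at most $(1-\kappa\gamma)F$, and explore both shift$(t,i)$ and commit$(t,i)$. If there is no such pair, abandon the branch. Stop as soon as a final state is found.

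(Runtime) A commit multiplies $F$ by at most $C_1=e^r\beta^{-r-1}$. Indeed, $U$ can only shrink, and the new exponent $p'$ satisfies $p-r-1\le p'\le r(u-1)$. For $u\ge2$, the new average satisfies $z_j'\le z_ju/(u-1)$, so $(z_j')^{p'}\le e^rz_j^{p'}\le C_1z_j^p$. For $u=1$, use $1\le\beta^{-r}z_j^p$.

A branch contains at most $K$ commits, every shift multiplies $F$ by at most $1-\kappa\gamma$, and $F>1$ before every move. The depth is therefore at most

$$D=K+1+\Big\lceil\frac{\ln n+K\ln C_1}{\kappa\gamma}\Big\rceil=O(\log n).$$

The binary search tree has polynomial size, and all numbers are rationals of polynomial length.

(Rounding) Consider a final state, and let $u_c$ be the number of open slots of $A_c$. Select $H$. For every cluster with $u_c>0$, also draw $\lceil ru_c\rceil$ independent samples from the average of the distributions of its open slots, discarding $\bot$. This uses at most $k_c-u_c+\lceil ru_c\rceil\le\lceil rk_c\rceil$ members of $A_c$.

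Let $z_j^{(c)}$ be the average of $z_j^t$ over the open slots of $A_c$. For $u\ge1$, the weighted inequality of arithmetic and geometric means shows that $j\in U$ is missed with probability at most

$$\prod_{c:\,u_c>0}\big(z_j^{(c)}\big)^{ru_c}\le z_j^{ru}\le z_j^p .$$

So at most $F$ requirements are missed in expectation, which also holds for $u=0$. The method of conditional expectations finds samples that miss at most $\Gamma/\beta$ requirements.

By a Chernoff bound, except with probability $me^{-(1-b)N/8}\le1/n$, every requirement is met by at least a $(1-b)/2$-fraction of all members. For any set of requirements, some member then meets at least that fraction of them. The greedy algorithm therefore completes the cover with $O(\log\Gamma)=O(\log\log n)$ members.

It remains to prove that a final state is found whenever a witness exists.

(Two properties of the noise) A *configuration* consists of a sequence of at most $D$ legal moves that leaves $u\ge1$ slots open, together with a set $S'$ of $u$ members, none of which is named in the moves. The moves need not be those that the algorithm makes, so the set of configurations does not depend on the noise. Its size is at most $(2KN+1)^DN^K=\exp(O(\log^2n))$.

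For a configuration, put $w_j=z_j^{p-1}\le1$. Let $\bar Y_j$ and $\bar q_j$ be the averages of $Y_{ij}$ and $q_{ij}$ over $i\in S'$. We claim that, with probability $1-O(1/n)$, every configuration satisfies

$$\sum_{j\in U}w_j\bar Y_j\le(1+\kappa)\sum_{j\in U}w_j\bar q_j+\Gamma, \tag{3}$$

$$\text{if }S'\text{ meets all of }U,\text{ then }\sum_{j\in U}\prod_{i\in S'}q_{ij}\le\Gamma. \tag{4}$$

Fix a configuration and condition on the mutations of the members named in its moves. This determines $U$ and $w$ and leaves the distribution of the members of $S'$ unchanged.

Grouped by coordinate, the left side $W$ of (3) is a sum of independent variables in $[0,\sigma]$. Hence $\mathbb E(1+\kappa)^{W/\sigma}\le e^{\kappa\mathbb EW/\sigma}$. Since $(1+\kappa)\ln(1+\kappa)\ge\kappa$, Markov's inequality shows that (3) fails with probability at most $(1+\kappa)^{-\Gamma/\sigma}$.

Next, suppose that the sum in (4) exceeds $\Gamma$. In each coordinate, keep one requirement of $U$ with the largest product, if there is any. The kept requirements are missed by $S'$ independently, with probabilities that sum to at least $\Gamma/\sigma$. So $S'$ meets them all with probability at most $e^{-\Gamma/\sigma}$. As $\Gamma\ge\ln^3n$, a union bound over the configurations proves the claim.

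(Completeness) Assume that (3) and (4) hold for all configurations. Let $S$ be a witness, enlarged to have exactly $k_c$ members of each $A_c$. Follow the branch that commits when the chosen member lies in $S$ and shifts otherwise.

On this branch $H\subseteq S$, and no member of $S'=S\setminus H$ has been named in a move. Moreover, $S'$ meets all of $U$, and there is a bijection $t\mapsto s_t$ from the open slots to $S'$ that respects clusters. We show that this branch is never abandoned.

Consider a state on it with $F>\Gamma/\beta$. Then $u\ge1$, since otherwise $H=S$ and $F=0$. Lemma 3 and $a\le\bar q_j\le b$ give

$$\bar q_j^{\,p}\le\frac{\bar q_j^{\,ru}}a\le\frac{b^{(r-\rho)u}}a\prod_{i\in S'}q_{ij}\le\frac{\omega^p}a\prod_{i\in S'}q_{ij}.$$

By (4), $\sum_{j\in U}\bar q_j^{\,p}\le\omega^p\Gamma/a\le\omega^pF$. Hölder's inequality yields

$$\sum_{j\in U}w_j\bar q_j\le F^{1-1/p}\Big(\sum_{j\in U}\bar q_j^{\,p}\Big)^{1/p}\le\omega F .$$

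Let $\bar y_j$ be the average of $y_{ij}$ over $S'$. Then $\bar y_j\le\bar Y_j+\beta\le\bar Y_j+\kappa\bar q_j$. Using (3) and $\Gamma\le\kappa F$, we obtain

$$\sum_{j\in U}w_j\bar y_j\le(1+2\kappa)\omega F+\kappa F\le(1-2\kappa)F. \tag{5}$$

Let $F_t$ be the potential after shift$(t,s_t)$. This move multiplies $z_j$ by $1+\eta_{tj}$, where

$$\eta_{tj}=\frac{\gamma\,(y_{s_tj}-z_j^t)}{uz_j},\qquad|p\eta_{tj}|\le\frac{r\gamma}\beta\le1 .$$

We have $(1+\eta_{tj})^p\le e^{p\eta_{tj}}\le1+p\eta_{tj}+(r\gamma/\beta)^2$, and $(r\gamma/\beta)^2=\kappa\gamma$. Averaging over $t$ and applying (5) and $p\ge u$ gives

$$\frac1u\sum_{t\in T}F_t\le F+\frac{p\gamma}u\Big(\sum_{j\in U}w_j\bar y_j-F\Big)+\kappa\gamma F\le(1-\kappa\gamma)F .$$

Some shift therefore achieves the required decrease, and the branch continues. Its length is at most $D$, so it ends in a final state. □

#### A.3.2 Proof of Proposition 10

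*Proof.* Each cluster has at most $\Delta=\delta\xi$ entries, and $\Delta$ is bounded. Choose a constant $D$ with $16(4\Delta)^2e^{\Delta+1-D/8}\le1/e$. Put

$$\chi=(\varepsilon/2)^{2D},\qquad W_0=\frac{\ln(1/\varphi)}{\chi},\qquad s_0=\lceil2W_0+\ln(2n/\varphi)\rceil .$$

(Algorithm) Join a requirement to a cluster if some mutated member of the cluster meets it. If a requirement is isolated, answer no. Otherwise compute a maximum matching. Let $J$ be the set of requirements reachable by alternating paths from unmatched requirements, including the unmatched ones. Let $\mathcal C$ be the set of clusters adjacent to $J$.

By maximality, every cluster of $\mathcal C$ is matched into $J$. The requirements outside $J$ are thus matched to distinct clusters outside $\mathcal C$, and each is met by selecting one member of its partner. It remains to cover $J$ using $\mathcal C$. This problem splits over the components of the graph induced on $J\cup\mathcal C$. Each component contains an unmatched requirement, so it has fewer clusters than requirements.

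If some component has at least $s_0$ requirements, give up. Otherwise, process the clusters of each component in turn, recording which subsets of its requirements can be met. This gives the correct answer in time $2^{s_0}\mathrm{poly}(n)=\mathrm{poly}(n/\varphi)$.

(Probability of giving up) For an entry $e$ and a requirement $j$, let $p_{ej}$ be the probability that the mutated entry meets $j$. Then $\sum_jp_{ej}\le1$ and $p_{ej}\le1-\varepsilon/2$. Put $\lambda_j=\sum_ep_{ej}$, and call $j$ *weak* if $\lambda_j\le D$.

Concavity gives $1-x\ge(\varepsilon/2)^{2x}$ on $[0,1-\varepsilon/2]$, so a weak requirement is isolated with probability at least $\chi$. If there are more than $W_0$ weak requirements, then by (T3) the probability that none is isolated is at most $e^{-\chi W_0}=\varphi$, and we are done.

Now suppose that there are at most $W_0$, and let $s\ge s_0$. A component with $s$ requirements has a spanning tree with fewer than $2s$ vertices, whose edges are realized by distinct entries. Moreover, at most $\Delta s$ entries of the whole instance meet its requirements.

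Fix a candidate tree with requirement set $J'$, together with the entries on its edges. These entries take the prescribed values with probability $\prod p_{ej}$, where the product is over the edges. The number $Z$ of other entries that meet $J'$ is independent of this event. It is a sum of independent indicators with mean at least $\sum_{j\in J'}\lambda_j-2s$. Hence

$$\Pr[Z\le\Delta s]\le e^{\Delta s}\,\mathbb Ee^{-Z}\le e^{(\Delta+1)s}\prod_{j\in J'}e^{-\lambda_j/2}\le e^{(\Delta+1-D/8)s}\prod_{j\in J'}e^{-\lambda_j/4}.$$

The last step uses that at least $s/2$ requirements of $J'$ are not weak.

It remains to sum $\prod p_{ej}\prod e^{-\lambda_j/4}$ over the candidate trees. Root each tree at a requirement, and order children by the index of the connecting entry. There are at most $n$ roots and $16^s$ ordered shapes. For a fixed root and shape, sum over the labels from the leaves upwards. A cluster with $k$ children contributes a factor of at most $\Delta^k$. A requirement $j$ with $k$ children contributes at most $e^{-\lambda_j/4}\lambda_j^k/k!\le4^k$. The sum is therefore at most $(4\Delta)^{2s}$.

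By the choice of $D$, a component with $s$ requirements occurs with probability at most $ne^{-s}$. Summing over $s\ge s_0$ gives at most $2ne^{-s_0}\le\varphi$. □

### A.4 Proof of Theorem 11

*Proof.* (Set Cover) For part 1, fix $r'\in(\rho_f,r)$. If $N\le C_0\ln n$, use exhaustive search. Otherwise, the first $\lceil C_0\ln n\rceil$ sets form a cover with probability $1-o(1)$. Run the algorithm of Proposition 8 with ratio $r'$ for every budget up to this value, and return the smallest cover found. With probability $1-o(1)$, its size is at most $r'\,\mathrm{OPT}+O(\log\log n)$.

Let $k=\lfloor\ln m/(2\ln(1/a))\rfloor$. A cover of size at most $k$ exists with probability at most $(N+1)^k\exp(-(m-k)a^k)=o(1)$. So $\mathrm{OPT}=\Omega(\log m)$ with high probability. Since $\log\log n=o(\log m)$, the additive term is at most $(r-r')\,\mathrm{OPT}$ for large $m$.

Part 2 follows from Proposition 4, because an $r$-approximation solves the $r$-gap problem.

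(Dominating Set, part 1) The vertices serve as both members and requirements, with $Y_{ii}=0$ and, formally, $q_{ii}=a$. The symmetry $Y_{ij}=Y_{ji}$ affects only the proofs of (3) and (4) and the lower bound on OPT.

For a configuration, let $Z$ consist of $S'$ and the vertices named in the moves, so that $|Z|=O(\log n)$. The variables $Y_{ij}$ with $i\in Z$ and $j\notin Z$ are independent. The earlier argument thus proves (3) and (4) for the requirements outside $Z$, with $\Gamma/2$ in place of $\Gamma$. The requirements in $Z$ add at most $|Z|\le\Gamma/2$ to each left side, for large $n$. The bound on OPT holds as written, by considering the vertices outside the selected set.

(Dominating Set, part 2) Turn the instance of Appendix A.2.1 into a graph. The members form a clique, the coordinates form an independent set, and a member is adjacent to the coordinates in which it has a $1$. Then flip every pair with probability $f$.

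If the formula is satisfiable, the $K$ selected members dominate all coordinates with probability $1-o(1)$, as before. They dominate all other members except with probability $Na^K=o(1)$.

If it is not, fix a set $S$ of at most $rK$ vertices. A coordinate vertex in $S$ misses any other coordinate vertex with probability $b\ge\theta$. So each of the at least $m/2$ coordinate vertices outside $S$ is undominated, independently, with probability at least the right side of (2). The set $S$ is therefore dominating with probability at most $\exp(-2\mu e^{c_*K})$. A union bound over the $2^{O(K^2)}$ choices of $S$ and the runtime calculation of Appendix A.2.1 complete the proof. □
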